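\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Data-Driven Minimum-Energy Control for Stochastic Linear Systems: A Short Dual Proof of the Finite-Sample Cost Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic minimum-energy control (SMEC) seeks the cheapest open-loop input that brings the state of a noisy linear system near a target. Sharma and Katewa recently bounded, with high probability, the change in the optimal cost when the model is replaced by its maximum-likelihood estimate. Their theorem applies when the true and estimated Lagrange multipliers are positive and finite, the estimation errors are small, and the equation defining the multiplier satisfies a slope condition. We give a short proof of this theorem under the same hypotheses, two of which we make explicit. The proof expands the dual function of the estimated problem at the true multiplier, so the error in the multiplier never has to be bounded. A single rotation of the noise controls both estimators. We also obtain a smaller bound, in which the slope constant enters only at second order.
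\end{abstract}

\section{Introduction}
Minimum-energy control concerns the least input effort with which a system can be driven to a target in $T$ steps. Without noise, the answer is given by the controllability Gramian \cite{brockett}. With noise, the target can only be approached. For Gaussian linear systems, Sharma and Katewa \cite{smec} reduced several terminal requirements to one convex quadratically constrained quadratic program (QCQP), and solved it up to a scalar equation for the Lagrange multiplier.

When the model is unknown, the controller must be computed from experiments. For example, \cite{baggio} constructs minimum-energy inputs from data for deterministic systems, and \cite{dean} gives sample complexity bounds for the linear quadratic regulator. The work closest to ours is \cite{source}, which substitutes maximum-likelihood (ML) estimates into the QCQP. Its main finite-sample result \cite[Sec.~V, Theorem~4]{source} states that the true and estimated optimal costs differ by at most an explicit quantity $\epsilon_J$, with probability at least $1-\beta$. We are not aware of another proof of this result.

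The proof in \cite{source} rests on four lemmas. They bound the estimation errors, a Gramian, an inverse matrix at the true multiplier, and finally both the multiplier and the inverse matrix at the estimated multiplier. The cost is then written as a difference of two terms, which are bounded separately. Our argument differs in two ways. First, we keep the two terms together. Their difference is the dual function, which is stationary at the optimal multiplier, so their first-order changes cancel. The multiplier bound and the comparison of inverses at two multipliers are then unnecessary. Second, we read both estimators off one rotated noise matrix. This replaces the matrix-normal and Kronecker-product calculations, as well as the separate covariance concentration theorem.

The tools are classical. Comparing optimal values through the Lagrangian at the nominal multiplier is standard in sensitivity analysis \cite{bonnans}. So is bounding an optimality gap by a squared gradient \cite[Sec.~9.1.2]{boyd}. The rotation is the canonical form of multivariate regression \cite[Ch.~8]{anderson}. The constants $\eta$, $\epsilon_s$ and $\epsilon_f$ below, and the estimates at the true multiplier that they express, come from \cite{source}. We derive them again in a few lines.

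Our contributions are as follows.
\begin{enumerate}
\item We prove the cost bound of \cite{source}, with its constant $\epsilon_J$ and confidence $1-\beta$, under its hypotheses (Assumptions~\ref{as:data} and~\ref{as:reg}). The only outside result used is the Davidson--Szarek inequality, which \cite{source} also uses.
\item Under the same hypotheses, we obtain a smaller bound whose leading term does not involve the slope constant.
\end{enumerate}
The cases with an infinite multiplier are separate statements in the appendix of \cite{source}, and we do not treat them.

\emph{Notations}: We write $\|\cdot\|$ for the Euclidean and spectral norms. The transpose, pseudoinverse and $T$-th power of $A$ are $A^\top$, $A^\dagger$ and $A^T$. A \emph{standard Gaussian} matrix has independent $\mathcal N(0,1)$ entries, and $\Phi$ is the $\mathcal N(0,1)$ distribution function.

\section{Problem Formulation}
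Let the state $x(t)\in\mathbb R^n$ evolve under the input $u(t)\in\mathbb R^m$ as
\[
x(t+1)=Ax(t)+Bu(t)+w(t),
\]
where $x(0)\sim\mathcal N(0,\Sigma_0)$ and the $w(t)\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma_0,\Sigma\succ0$. Put $p\triangleq mT$, and let $u\in\mathbb R^p$ stack $u(T-1),\dots,u(0)$. Define
\begin{align*}
C&\triangleq[\,B\ \ AB\ \cdots\ A^{T-1}B\,],\quad
N\triangleq[\,I\ \ A\ \cdots\ A^{T-1}\,],\\
\Sigma_w&\triangleq I_T\otimes\Sigma,\quad
\Sigma_e\triangleq A^T\Sigma_0(A^T)^\top+N\Sigma_wN^\top\succ0 .
\end{align*}
Then $x(T)\sim\mathcal N(Cu,\Sigma_e)$. Given a target $x_f$, a weight $Q\succ0$ and a tolerance $\gamma$, the SMEC problem is
\begin{equation}\label{eq:qcqp}
\begin{aligned}
J^*\triangleq\min_{u\in\mathbb R^p}\ \ &u^\top Qu\\
\text{s.t.}\ \ &(Cu-x_f)^\top\Sigma_e^{-1}(Cu-x_f)\le\gamma .
\end{aligned}
\end{equation}

\section{Dual Solution to the SMEC Problem}
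For $\nu>0$, define
\begin{align*}
S(\nu)&\triangleq \Sigma_e/\nu+CQ^{-1}C^\top,\\
f(\nu)&\triangleq \nu^{-2}x_f^\top S(\nu)^{-1}\Sigma_eS(\nu)^{-1}x_f,\\
g(\nu)&\triangleq x_f^\top S(\nu)^{-1}x_f-\gamma\nu .
\end{align*}
The next lemma recovers the optimal cost found in \cite{smec} and identifies $g$ as the dual function of \eqref{eq:qcqp}.

\begin{lemma}[\emph{Dual Function}]\label{lem:dual}
The function $g$ is concave and $g'=f-\gamma$. If $f(\nu^*)=\gamma$ for some $\nu^*\in(0,\infty)$, then
\begin{align*}
J^*&=x_f^\top S(\nu^*)^{-1}CQ^{-1}C^\top S(\nu^*)^{-1}x_f\\
&=g(\nu^*)=\max_{\nu>0}g(\nu).
\end{align*}
\end{lemma}
\begin{proof}
Differentiating $S(\nu)^{-1}$ gives $g'=f-\gamma$. The input $u_\nu\triangleq Q^{-1}C^\top S(\nu)^{-1}x_f$ satisfies $Cu_\nu-x_f=-\Sigma_eS(\nu)^{-1}x_f/\nu$. Hence its constraint value is $f(\nu)$, and it is a stationary point of the convex function
\[
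u\mapsto u^\top Qu+\nu\big[(Cu-x_f)^\top\Sigma_e^{-1}(Cu-x_f)-\gamma\big].
\]
The minimum of this function is therefore $u_\nu^\top Qu_\nu+\nu(f(\nu)-\gamma)=g(\nu)$. Thus $g$ is a minimum of affine functions of $\nu$, and $g\le J^*$. Finally, $u_{\nu^*}$ is feasible and has cost $g(\nu^*)$.
\end{proof}

\section{Data-driven Framework}
\subsection{Experiments and Data}
Fix $N_e$ input sequences, arranged as the columns of $U\in\mathbb R^{p\times N_e}$. Each is applied $N_r$ times, and all $L\triangleq N_eN_r$ runs are independent. The columns of $X^{(j)}\in\mathbb R^{n\times N_e}$ are the terminal states observed in repetition $j$.

\begin{assumption}\label{as:data}
$\operatorname{Rank}(U)=p$ and $r\triangleq L-p\ge n$.
\end{assumption}

\subsection{ML Estimates}
The estimates used in \cite{source} are
\begin{align*}
\hat C&\triangleq\frac1{N_r}\sum_{j=1}^{N_r}X^{(j)}U^\dagger,\\
\hat\Sigma_e&\triangleq\frac1L\sum_{j=1}^{N_r}(X^{(j)}-\hat CU)(X^{(j)}-\hat CU)^\top .
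\end{align*}
The data-driven problem is \eqref{eq:qcqp} with $(\hat C,\hat\Sigma_e)$ in place of $(C,\Sigma_e)$. We denote the corresponding objects by $\hat J^*$, $\hat S$, $\hat f$, $\hat g$ and $\hat\nu^*$. Lemma~\ref{lem:dual} applies to them whenever $\hat\Sigma_e\succ0$.

The condition $r\ge n$ is tacit in \cite{source}. By \eqref{eq:canon} below, $\hat\Sigma_e$ is singular without it, and the data-driven problem is then undefined.

\section{Sub-optimality of the Data-driven Approach}
We first bound the two estimation errors on a common event, and then prove the cost bound on that event.

We use the Davidson--Szarek inequality \cite[Theorem~II.13]{ds} in the following two forms (see also \cite[Prop.~B.3]{lerman} and \cite[Cor.~5.35]{vershynin}). Let $G\in\mathbb R^{n\times k}$ be standard Gaussian and let $t>0$. Then
\begin{equation}\label{eq:ds1}
\mathbb P\{\|G\|>\sqrt n+\sqrt k+t\}\le1-\Phi(t)\le\tfrac12e^{-t^2/2}.
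\end{equation}
If $k\ge n$, the singular values $\sigma_1,\dots,\sigma_n$ of $G$ satisfy
\begin{equation}\label{eq:ds2}
\mathbb P\big\{\max_i|\sigma_i-\sqrt k|>\sqrt n+t\big\}\le2e^{-t^2/2}.
\end{equation}

Fix $\beta\in(0,1)$. With $q\triangleq(r+\log(1/\beta))/L$, the constants of \cite{source} are
\begin{align*}
\rho&\triangleq\sqrt{\frac{\|\Sigma_e\|}{N_r\lambda_{\min}(UU^\top)}},\qquad
\rho_1\triangleq\frac pL\|\Sigma_e\|,\\
\epsilon_C&\triangleq\sqrt n+\sqrt p+\sqrt{2\log(1/\beta)},\\
\epsilon_\Sigma&\triangleq\|N\Sigma_wN^\top\|(\sqrt q+q).
\end{align*}
That paper also uses a constant $c>0$, of which only the existence is asserted. We may take any
\[
c\ge c_0\triangleq\frac{\|\Sigma_e\|(2d\sqrt r+d^2)}{L\epsilon_\Sigma},\qquad
d\triangleq\sqrt n+\sqrt{2\log(4/\beta)}.
\]
We abbreviate $\delta_C\triangleq\rho\epsilon_C$ and $\delta_\Sigma\triangleq\rho_1+c\epsilon_\Sigma$.

\begin{lemma}[\emph{Joint Bound on Estimation Errors}]\label{lem:est}
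Under Assumption~\ref{as:data}, the event
\[
\mathcal E\triangleq\{\|\hat C-C\|\le\delta_C,\ \|\hat\Sigma_e-\Sigma_e\|\le\delta_\Sigma,\ \hat\Sigma_e\succ0\}
\]
has probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Let $X\triangleq[X^{(1)}\cdots X^{(N_r)}]$ and $\mathcal U\triangleq[U\cdots U]$. Then $X=C\mathcal U+\Sigma_e^{1/2}Z$, where $Z\in\mathbb R^{n\times L}$ is standard Gaussian. Put $H\triangleq\mathcal U\mathcal U^\top=N_rUU^\top$, and complete the $p$ orthonormal columns of $V_1\triangleq\mathcal U^\top H^{-1/2}$ to an orthogonal matrix $[V_1\ V_2]$. The matrices $G_1\triangleq ZV_1\in\mathbb R^{n\times p}$ and $G_2\triangleq ZV_2\in\mathbb R^{n\times r}$ are standard Gaussian. Since $\hat C=X\mathcal U^\top H^{-1}$ and $X-\hat C\mathcal U=\Sigma_e^{1/2}Z(I-V_1V_1^\top)=\Sigma_e^{1/2}G_2V_2^\top$, we have
\begin{equation}\label{eq:canon}
\begin{aligned}
\hat C-C&=\Sigma_e^{1/2}G_1H^{-1/2},\\
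\hat\Sigma_e&=\tfrac1L\Sigma_e^{1/2}G_2G_2^\top\Sigma_e^{1/2}.
\end{aligned}
\end{equation}
As $r\ge n$, we get $\hat\Sigma_e\succ0$ almost surely.

By \eqref{eq:ds1}, $\|G_1\|\le\epsilon_C$ except with probability $\beta/2$, and this gives $\|\hat C-C\|\le\delta_C$. By \eqref{eq:ds2}, all singular values of $G_2$ lie within $d$ of $\sqrt r$ except with probability $\beta/2$. Their squares then lie within $p+2d\sqrt r+d^2$ of $L$, and this gives $\|\hat\Sigma_e-\Sigma_e\|\le\rho_1+c_0\epsilon_\Sigma\le\delta_\Sigma$. A union bound finishes the proof.
\end{proof}

Next, we state the hypotheses of the cost bound, which are those of \cite[Sec.~V, Lemma~3]{source}. The quantities appearing in them and in the theorem are
\begin{align*}
\eta&\triangleq\frac{\delta_\Sigma}{\nu^*}+\delta_C\|Q^{-1}\|(2\|C\|+\delta_C),\qquad
\epsilon_s\triangleq\frac{\eta}{s(s-\eta)},\\
\epsilon_f&\triangleq\frac{\|x_f\|^2}{(\nu^*)^2}\left[\epsilon_s\|\Sigma_e\|\Big(\frac1s+\frac1{s-\eta}\Big)+\frac{\delta_\Sigma}{(s-\eta)^2}\right],\\
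\epsilon_\nu&\triangleq\frac{\epsilon_f}{m_f-\epsilon_{f'}},\qquad
\epsilon_{\rm tot}\triangleq\epsilon_s+\frac{(\|\Sigma_e\|+\delta_\Sigma)\,\epsilon_\nu}{(s-\eta)^2\nu^*(\nu^*-\epsilon_\nu)},\\
\epsilon_J&\triangleq\|x_f\|^2\epsilon_{\rm tot}+\gamma\epsilon_\nu .
\end{align*}

\begin{assumption}\label{as:reg}
There are $\nu^*,\hat\nu^*\in(0,\infty)$ with $f(\nu^*)=\hat f(\hat\nu^*)=\gamma$, and positive constants $s$, $m_f$, $\epsilon_{f'}$, such that
\begin{enumerate}
\item[(i)] $\lambda_{\min}(S(\nu^*))\ge s>\eta$;
\item[(ii)] $|f'|\ge m_f$ and $|f'-\hat f'|\le\epsilon_{f'}<m_f$ on the closed interval $\mathcal I$ between $\nu^*$ and $\hat\nu^*$;
\item[(iii)] $\epsilon_\nu<\nu^*$.
\end{enumerate}
\end{assumption}

Condition (iii) is tacit in \cite{source}, where $\nu^*-\epsilon_\nu$ serves as a positive lower bound for $\hat\nu^*$. It cannot be omitted from the statement: lowering $m_f$ until $\epsilon_\nu$ slightly exceeds $\nu^*$ makes $\epsilon_J$ negative.

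\begin{theorem}[\emph{Finite-sample Bound on $|J^*-\hat J^*|$}]\label{thm:main}
Let Assumption~\ref{as:data} hold. At every outcome in $\mathcal E$ at which Assumption~\ref{as:reg} holds,
\begin{equation}\label{eq:main}
-\|x_f\|^2\epsilon_s\le\hat J^*-J^*\le\|x_f\|^2\epsilon_s+\tfrac12\epsilon_f\epsilon_\nu\le\epsilon_J .
\end{equation}
In particular, if Assumption~\ref{as:reg} is a standing hypothesis as in \cite{source}, or holds merely on $\mathcal E$, then
\[
\mathbb P\{|J^*-\hat J^*|\le\epsilon_J\}\ge1-\beta .
\]
\end{theorem}
\begin{proof}
We bound the value and the slope of $\hat g$ at $\nu^*$, and then apply Taylor's theorem. Write $S=S(\nu^*)$, $\hat S=\hat S(\nu^*)$, $y=S^{-1}x_f$ and $\hat y=\hat S^{-1}x_f$. On $\mathcal E$, the matrix
\[
\hat S-S=\frac{\hat\Sigma_e-\Sigma_e}{\nu^*}+(\hat C-C)Q^{-1}\hat C^\top+CQ^{-1}(\hat C-C)^\top
\]
has norm at most $\eta$, so $\hat S\succeq(s-\eta)I$. Using $\hat y-y=\hat S^{-1}(S-\hat S)y$, we obtain
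\[
\|y\|\le\frac{\|x_f\|}s,\quad\|\hat y\|\le\frac{\|x_f\|}{s-\eta},\quad\|\hat y-y\|\le\epsilon_s\|x_f\|.
\]
By Lemma~\ref{lem:dual} and $\gamma=y^\top\Sigma_ey/(\nu^*)^2$,
\begin{align*}
\hat g(\nu^*)-J^*&=x_f^\top(\hat y-y),\\
(\nu^*)^2\hat g'(\nu^*)&=(\hat y-y)^\top\Sigma_e(\hat y+y)+\hat y^\top(\hat\Sigma_e-\Sigma_e)\hat y .
\end{align*}
Inserting the three norm bounds gives
\begin{equation}\label{eq:value}
|\hat g(\nu^*)-J^*|\le\|x_f\|^2\epsilon_s,\qquad|\hat g'(\nu^*)|\le\epsilon_f .
\end{equation}

Put $\mu=m_f-\epsilon_{f'}$ and $h=\hat\nu^*-\nu^*$. Since $\hat g$ is concave, (ii) gives $\hat g''=\hat f'\le-\mu$ on $\mathcal I$. Since $\hat J^*=\hat g(\hat\nu^*)=\max\hat g$, Taylor's theorem at $\nu^*$ yields
\begin{equation}\label{eq:taylor}
0\le\hat J^*-\hat g(\nu^*)\le\epsilon_f|h|-\frac\mu2h^2\le\frac{\epsilon_f^2}{2\mu}=\tfrac12\epsilon_f\epsilon_\nu .
\end{equation}
Combining \eqref{eq:value} and \eqref{eq:taylor} proves the first two inequalities in \eqref{eq:main}.

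It remains to compare constants. From $\epsilon_s=\frac1{s-\eta}-\frac1s$ we get $\epsilon_s(\frac1s+\frac1{s-\eta})\le(s-\eta)^{-2}$. Hence, by (iii),
\[
\epsilon_f\epsilon_\nu\le\frac{\|x_f\|^2(\|\Sigma_e\|+\delta_\Sigma)\,\epsilon_\nu}{(s-\eta)^2(\nu^*)^2}\le\|x_f\|^2(\epsilon_{\rm tot}-\epsilon_s),
\]
which gives the last inequality in \eqref{eq:main}. The probability statement follows from Lemma~\ref{lem:est}.
\end{proof}

We add some observations on the result and its proof.
\begin{itemize}
\item \textit{Size of the bound:} The term $\gamma\epsilon_\nu$ in $\epsilon_J$ is not needed. The slope constant $\mu$ enters our bound only through $\epsilon_f^2/(2\mu)$, which is of second order in $(\delta_C,\delta_\Sigma)$, whereas it enters $\epsilon_J$ at first order.
\item \textit{Hypotheses used:} The lower bound in \eqref{eq:main} uses neither (ii) nor (iii). Condition (iii) serves only for the comparison with $\epsilon_J$.
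\item \textit{The constant $c$:} Since $r\ge n$, we have $d^2\le8qL$. Thus $c_0\le8\|\Sigma_e\|/\|N\Sigma_wN^\top\|$ for all sample sizes and all $\beta$. The choice $c=c_0$ gives $\delta_\Sigma=O(L^{-1/2})$, although $\epsilon_\Sigma$ itself does not tend to zero.
\item \textit{Large samples:} Suppose that $f'(\nu^*)<0$, take $c=c_0$, and let $N_r\to\infty$ with $U$ and $\beta$ fixed. On $\mathcal E$, the functions $\hat f$ and $\hat f'$ converge uniformly to $f$ and $f'$ near $\nu^*$, where $f-\gamma$ changes sign. Hence Assumption~\ref{as:reg} eventually holds throughout $\mathcal E$, with $s=\lambda_{\min}(S(\nu^*))$ and $m_f=2\epsilon_{f'}=|f'(\nu^*)|/2$. The bound is then $O(N_r^{-1/2})$.
\end{itemize}

\begin{remark}[\emph{Two steps that are avoided}]
The argument in \cite{source} uses its two estimation bounds together, although each is shown only to hold with probability $1-\beta$. Lemma~\ref{lem:est} supplies the joint statement with the same $\epsilon_C$. That argument also applies the eigenvalue bound $s-\eta$, derived for $\hat S(\nu^*)$, to $\hat S(\hat\nu^*)$, which is a smaller matrix when $\hat\nu^*>\nu^*$. Our proof needs no eigenvalue bound at $\hat\nu^*$.
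\end{remark}

\section{Numerical Example}
Inequality \eqref{eq:main} uses only the conditions defining $\mathcal E$, so we can illustrate it with prescribed errors. Take $n=p=1$, $C=Q=\Sigma_e=\gamma=1$ and $x_f=2$. Then $f(\nu)=4/(1+\nu)^2$, $\nu^*=1$ and $J^*=1$.

Let $\delta_C=\delta_\Sigma=0.01$ and $\hat C=\hat\Sigma_e=0.99$. Then $\hat\nu^*\approx1.0203$, and Assumption~\ref{as:reg} holds with $s=2$, $m_f=0.97$ and $\epsilon_{f'}=0.02$. The actual error is
\[
\hat J^*-J^*=\Big(\frac{2-\sqrt{0.99}}{0.99}\Big)^2-1\approx0.03056 .
\]
The new upper bound in \eqref{eq:main} is approximately $0.03145$, while $\epsilon_J\approx0.121$.

\section{Conclusion}
Under Assumptions~\ref{as:data} and~\ref{as:reg}, we derived the finite-sample cost bound of Sharma and Katewa from one rotation of the noise and one Taylor expansion of the dual function. The same steps give a smaller bound, in which the movement of the multiplier contributes only at second order. A natural next question is whether an equally short argument can replace the data-dependent slope condition by a condition on the true system alone.

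\end{document}
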